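\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\allowdisplaybreaks

\title{Universal Consistency and Minimax Rates\\ for Filtering with Neural Jump ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input-output Neural Jump ODEs learn an optimal filter from sample paths that are observed at irregular times and with missing values. \citet{heiss} proved that they converge under regularity assumptions, but gave neither a rate nor a usable rule for the size of the model. We show that selecting the size on a validation set gives almost sure convergence to the minimizer of the objective function whenever this function is finite. For a sub-Gaussian signal of time regularity $\alpha$ observed in Brownian noise, the same procedure has mean squared error $O(N^{-2\alpha/(2\alpha+1)+\eps})$ for every $\eps>0$, where $N$ is the number of training paths. The exponent is minimax optimal and is attained without knowing $\alpha$. The signal need not be Markovian, the exponent depends on no dimension, and the bound is uniform over all exogenous observation schemes with polynomially many observations per path.
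\end{abstract}

\section{Introduction}

Filtering is the task of estimating a hidden process online from observations of another one. Classical filters need the law of both processes. When only sample paths are available, one can instead regress the hidden value on the observed past. The Neural Jump ODE (NJODE) of \citet{herrera} and \citet{krach22} does this in continuous time, and \citet{heiss} extended it to systems whose input $U$ differs from their output $V$ (IO NJODE).

The main result of \citet[Theorems 4.4 and 4.5]{heiss} says that the trained IO NJODE converges to the conditional expectation of $V$. It assumes that the conditional expectation is continuous in the observations and continuously differentiable in time, together with several moment and independence conditions. The convergence holds along a sequence of sample sizes that is defined through the unknown theoretical loss, and no speed is given. It is not clear in advance that a useful speed exists, since the dimension of the regression problem grows with the number of observations on a path.

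\subsection{Applications}

Our error bound concerns the standard observation model $dU_t=Y_t\,dt+dW_t$ of nonlinear filtering. It gives a mean squared error of order $N^{-1/2+\eps}$ for diffusion signals in any dimension and for the online classification of a hidden Markov chain. For parameter filtering with smooth time dependence it gives $N^{-1+\eps}$. Fractional signals are covered as well. The same bounds hold for a few observations per path and for high-frequency data (Section~\ref{sec:examples}).

\subsection{Contribution}

We keep the architecture and the objective function of \citet{heiss}, with ReLU activations and any fixed signature level. We specify a sequence of weight classes, minimize the empirical loss in each, and choose among the results by validation. This one estimator has the following properties.
\begin{itemize}
\item It converges almost surely to the minimizer of the objective function, provided only that this function is finite (Theorem~\ref{thm:consistency}). For exogenous observations the minimizer is the conditional expectation. No regularity of it is needed, and no moments of the input or of the number of observations.
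\item In the filtering model it has the rate $N^{-2\alpha/(2\alpha+1)+\eps}$, uniformly over the observation schemes (Theorem~\ref{thm:rate}).
\item No estimator has a better exponent (Theorem~\ref{thm:lower}).
\end{itemize}
Up to the factor $N^\eps$, learning the whole path-dependent filter therefore costs as much as estimating one $\alpha$-smooth function of one variable. As in the earlier NJODE theory, the results concern exact minimizers of the empirical loss.

\subsection{Related Work}

The NJODE theory was extended to noisy observations and conditionally independent observation times by \citet{andersson}, and applied to generative modeling by \citet{crowell}. The weakest regularity assumptions known to us are those of \citet{krach26}, who also treat function-valued processes, which we do not. They remove the continuity assumption by carrying the past in the recurrent state instead of the signature, and we use this idea in Theorem~\ref{thm:consistency}. They still require an integrable number of observations and a conditional expectation that is absolutely continuous in time with a square-integrable derivative. All these results are qualitative, and we know of no earlier statistical rate for NJODEs.

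For recurrent networks in discrete time, \citet{bishop} prove universal approximation of filters. \citet{jiao} obtain, up to logarithms, the rate $N^{-2\gamma/(2\gamma+dk)}$ for $\gamma$-H\"older functions of $k$ observations in $\R^d$, whose exponent vanishes as $k$ grows. That Brownian noise can lead to polynomial rates on path space was shown by \citet{delaigle}, for density estimation from continuously observed paths. \citet{jirak} obtain polynomial rates for supersmooth regression functionals.

Our approximation argument starts from the Bayes formula of \citet{kallianpur}. Polynomial expansions of its numerator and denominator go back to the chaos expansions of \citet{ocone} and \citet{lototsky}. Deriving sparse polynomial approximations from holomorphy is a technique of \citet{cohen}, used for Bayesian inversion by \citet{schwab}. \citet{herrmann} use the holomorphy of Gaussian likelihoods to approximate posterior means by neural networks. Here we grade the likelihood by the time resolution of the signal. This yields an approximation whose size does not depend on the number of observations and whose variables an NJODE can update online. The statistical tools are standard \citep{gyorfi,schmidthieber,tsybakov}.

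\section{Problem Setting}

We use the setting of \citet[Section 2]{heiss} with the time horizon normalized to $1$. The Euclidean norm is written $|\cdot|$.

\subsection{Processes, Observation Times and Masks}

The input $U$ and the output $V$ are measurable processes on $[0,1]$ with values in $\R^{d_U}$ and $\R^{d_V}$. They are observed at random times $0=t_0<t_1<\dots<t_n\le1$, where $n\ge1$ is a finite random number. The masks $M^U_k\in\{0,1\}^{d_U}$ and $M^V_k\in\{0,1\}^{d_V}$ indicate which coordinates are recorded at $t_k$, and $U_0$ is always recorded. We call $O=(n,(t_k,M^U_k,M^V_k)_k)$ the observation framework. For $k>n$ we set $t_k=\infty$ and all process values to zero. A \emph{path} consists of $O$ and the recorded values.

\subsection{Information $\sigma$-algebras}

Let $u_k$ contain the last value of each input coordinate recorded up to $t_k$. Put $\nu_k=\sum_{1\le i\le k}M_i^U$ and $x_k=(t_k,u_k,\nu_k)$. The information that the model has just before and just after the $k$-th observation is
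\[
\A_k^-=\sigma(x_0,\dots,x_{k-1},t_k),\qquad \A_k^+=\sigma(x_0,\dots,x_k).
\]
A \emph{predictor} is a family $\eta=(\eta_k^\pm)_{k\ge1}$ of $\A_k^\pm$-measurable random vectors in $\R^{d_V}$. When the $V_{t_k}$ are integrable, the \emph{filter} is the predictor $\hat V_k^\pm=\E[V_{t_k}\mid\A_k^\pm]$. In the setting of \citet{heiss}, these are the values $\hat V_{t_k}$ and $\hat V_{t_k-}$ of the conditional expectation process.

For predictors, and for the family $V_k^\pm:=V_{t_k}$, define
\[
\langle\eta,\eta'\rangle=\frac1n\sum_{k=1}^n\sum_{\pm}(M_k^V\odot\eta_k^\pm)\cdot{\eta'}_k^{\pm},
\qquad \langle\eta\rangle=\langle\eta,\eta\rangle,
\qquad \|\eta\|^2=\E\langle\eta\rangle,
\]
where $\odot$ is the coordinatewise product. All errors are measured in the seminorm $\|\cdot\|$.

\begin{rem}\label{rem:dk}
\citet{heiss} use the pseudometrics
$d_k(\eta,\eta')=\E[\sum_\pm|\eta_k^\pm-{\eta'}_k^{\pm}|_1\mid n\ge k]$.
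Suppose that $\E[n]<\infty$ and that $\P(M^V_{k,c}=1\mid n,\A_k^+)\ge p_k>0$ on $\{n\ge k\}$ for each coordinate $c$. This is how their conditions on $n$ and on the masks enter the comparison of $d_k$ with the loss. The Cauchy--Schwarz inequality then gives
\[
d_k(\eta,\eta')\le\frac{(2d_V\E[n]/p_k)^{1/2}}{\P(n\ge k)}\,\|\eta-\eta'\|,
\]
so our upper bounds carry over to $d_k$.
\end{rem}

\subsection{Notation and Assumptions}

Consistency needs one assumption.

\begin{assumption}\label{ass:finite}
$\|V\|<\infty$.
\end{assumption}

It cannot be weakened. The output of an IO NJODE is bounded, so its theoretical loss is infinite for all weights if $\|V\|=\infty$. Under Assumption~\ref{ass:finite} alone, convergence can be arbitrarily slow, as it can in ordinary regression \citep[Chapter 3]{gyorfi}. The next two assumptions are used only for the rate.

\begin{assumption}\label{ass:model}
We have $U_t=\int_0^tY_s\,ds+W_t$, where $W$ is a standard Brownian motion and $Y$ is a random element of $L^2=L^2([0,1];\R^{d_U})$. The output $V$ is c\`adl\`ag. The signal $(Y,V)$, the noise $W$ and the framework $O$ are independent.
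\end{assumption}

For $0\le k\le n$, let $\Pi_k$ be the orthogonal projection of $L^2$ onto the span of the functions $\1_{(s,s']}\mathbf e_c$. Here $\mathbf e_c$ is the $c$-th unit vector, and $s<s'\le t_k$ are consecutive times at which input coordinate $c$ is recorded. The ranges of the $\Pi_k$ increase with $k$.

Let $\alpha>0$, $r=\lceil\alpha\rceil$ and $B\ge2$. Let $\mathcal S_j$ be the space of continuous functions on $[0,1]$ that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-j}$. The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{a>0:\E e^{|\xi|^2/a^2}\le2\}$.

\begin{assumption}\label{ass:reg}
For every $j\ge0$ there are measurable functions $Y^j\in\mathcal S_j^{d_U}$ and $V^j\in\mathcal S_j^{d_V}$ of the signal such that the random variables
\[
\|Y\|_{L^2},\quad \|Y^j\|_{L^2},\quad \sup_t|V_t|,\quad \sup_t|V_t^j|,\quad 2^{\alpha j}\|\Pi_n(Y-Y^j)\|_{L^2}
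\]
have sub-Gaussian norm at most $B$, and
$\E\big[\frac1n\sum_{k=1}^n|V_{t_k}-V^j_{t_k}|^2\big]\le B^22^{-2\alpha j}$.
\end{assumption}

This is a condition on the paths of the signal; nothing is assumed about the filter. Since $\Pi_n$ is a contraction, it suffices to verify the condition without $\Pi_n$.

\section{The Neural Jump ODE Model for Input-Output Processes}

Fix a signature level $q\ge1$. Let $z_k$ be the vector of features that \citet[Definition 3.5]{heiss} supply to the model on $[t_k,t_{k+1})$. It consists of $t_k$, $k$, $U_0$, the truncated signature and the running maximum of the interpolated observations, and the smallest time gap so far (set to $1$ for $k=0$). We use three properties of these features:
\begin{itemize}
\item $z_k$ is a measurable function of $x_0,\dots,x_k$;
\item $x_k$ is a linear function of $z_k$, because the first signature level is the increment of the path;
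\item $|z_k|\le C(1+k)^q(1+\max_{i\le k}|u_i|)^q$, because the $i$-th level is bounded by the $i$-th power of the length of the path.
\end{itemize}
Let $\Gamma_\gamma$ be the projection onto the centered Euclidean ball of radius $\gamma$. Let $\clip_a$ be the coordinatewise projection onto $[-a,a]$, which is itself a ReLU network.

\begin{definition}[IO NJODE]
Let $\tilde f,\tilde\rho,g$ be feedforward ReLU networks, and let $f=\Gamma_{\gamma_1}\circ\tilde f$ and $\rho=\Gamma_{\gamma_2}\circ\tilde\rho$. The model is
\[
H_0=\rho(0,z_0),\qquad \dot H_t=f(H_t,t,z_k)\ \text{ on }(t_k,t_{k+1}),\qquad H_{t_k}=\rho(H_{t_k-},z_k),\qquad G_t=g(H_t).
\]
We collect the architectures, the weights (including biases) and $\gamma_1,\gamma_2$ in $\theta$. The predictor $G^\theta$ has the values $G_{t_k}$ and $G_{t_k-}$ at the indices $(k,+)$ and $(k,-)$.
\end{definition}

\begin{definition}\label{def:classes}
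For $m\ge1$ put $b_m=\exp(\sqrt{\log m})$. The class $\Theta_m$ consists of all $\theta$ such that
\begin{enumerate}
\item the dimension of $H$, the hidden widths and the number of nonzero weights are at most $m$;
\item each network has at most $b_m$ affine layers, the weights lie in $[-e^{b_m},e^{b_m}]$, and $\gamma_1,\gamma_2\in[1,e^{b_m}]$;
\item $\sup|g|\le b_m$, and in their first argument $f$ is $b_m$-Lipschitz and $\rho$ is $(1+e^{-\sqrt{b_m}})$-Lipschitz.
\end{enumerate}
\end{definition}

The sequence $b_m$ grows faster than every power of $\log m$ and slower than every power of $m$. The constraint on $\rho$ keeps the model stable over very many observations. All constraints are closed, so $\Theta_m$ is a finite union of compact sets.

\subsection{Objective Functions}

The objective functions of \citet{heiss} are
\[
\Psi(\eta)=\|V-\eta\|^2,\qquad L(\theta)=\Psi(G^\theta).
\]
Take two independent sequences of i.i.d.\ paths, one for training and one for validation. Let $\hat L_N(\theta)$ and $\hat L'_N(\theta)$ be the averages of $\langle V-G^\theta\rangle$ over the first $N$ paths of the respective sequence. Choose measurable minimizers
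\begin{equation}\label{eq:estimator}
\theta_{m,N}\in\operatorname*{argmin}_{\theta\in\Theta_m}\hat L_N(\theta),
\qquad
\hat\theta_N\in\operatorname*{argmin}_{\theta\in\{\theta_{1,N},\dots,\theta_{N,N}\}}\hat L'_N(\theta).
\end{equation}
They exist by compactness and Lemma~\ref{lem:net}. The estimator $\hat\theta_N$ depends only on the data. In $L(\hat\theta_N)$ and $\|G^{\hat\theta_N}-\hat V\|$, the weights are held fixed and the expectation is over a new path.

\section{Convergence Guarantees}

We first prove consistency, then the rate, and then the matching lower bound.

\subsection{Convergence without Regularity Assumptions}

We start by identifying the minimizer of $\Psi$. For an output coordinate $c$, put $w_{k,c}=\1_{\{k\le n\}}M^V_{k,c}/n$ and
\[
V^{*\pm}_{k,c}=\frac{\E[w_{k,c}V_{t_k,c}\mid\A_k^\pm]}{\E[w_{k,c}\mid\A_k^\pm]},\qquad 0/0:=0.
\]

\begin{lemma}\label{lem:pyth}
Under Assumption~\ref{ass:finite}, every predictor satisfies
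\begin{equation}\label{eq:pyth}
\Psi(\eta)=\Psi(V^*)+\|\eta-V^*\|^2.
\end{equation}
If the $V_{t_k}$ are integrable, then $\|V^*-\hat V\|=0$ if and only if $w_{k,c}$ and $V_{t_k,c}$ are conditionally uncorrelated given $\A_k^\pm$ for all $k,c,\pm$. This holds if $(U,V)$ is independent of $O$, and in that case $\hat V_k^\pm=\E[V_{t_k}\mid O,\A_k^\pm]$.
\end{lemma}

\begin{proof}
The variable $V^{*\pm}_{k,c}$ is the orthogonal projection of $V_{t_k,c}$ onto the $\A_k^\pm$-measurable functions in $L^2(w_{k,c}\,d\P)$. Summing the Pythagorean identities gives \eqref{eq:pyth}. The equivalence follows from the formula for $V^*$.

For the last claim, let $O'$ consist of the times and input masks that $\A_k^\pm$ contains. Both $V_{t_k}$ and the generators of $\A_k^\pm$ are functions of $(U,V,O')$. They are therefore jointly independent of $O$ given $O'$. Hence $V_{t_k}$ is independent of $O$ given $\A_k^\pm$.
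\end{proof}

The next lemma controls the dependence of the output on the weights.

\begin{lemma}\label{lem:net}
On each path, $G^\theta$ depends continuously on $\theta\in\Theta_m$. Moreover, for each $N\ge1$ there is a set $\Theta'\subset\Theta_m$ with
\[
\log|\Theta'|\le Cm(b_m^2+\log N),\qquad C=C(d_U,d_V,q),
\]
and the following property. For each $\theta\in\Theta_m$ there is $\theta'\in\Theta'$ such that $\sup_t|G_t^\theta-G_t^{\theta'}|\le1/N$ on all paths with $n\le e^{\sqrt{b_m}}$ and $\max_{k\le n}|z_k|\le e^{b_m}$.
\end{lemma}

\begin{proof}
Write $b=b_m$, and note that $m\le e^b$ and $|H_t|\le2e^b$. Fix the architectures and at most $m$ positions for the nonzero weights. There are at most $e^{Cmb^2}$ such choices. Let $\theta,\theta'\in\Theta_m$ share one of them and differ by at most $\delta$ in each entry.

Each weight matrix has operator norm at most $e^{2b}$, and there are at most $b$ layers. Exchanging one layer at a time shows that corresponding networks differ by at most $\delta'=e^{Cb^2}\delta$ at arguments of norm at most $4e^b$. Between observations, the distance of the two latent states obeys Gronwall's inequality with rate $b$ and forcing $\delta'$. At an observation it is multiplied by at most $1+e^{-\sqrt b}$ and increased by at most $\delta'$. Therefore
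\[
\sup_t|H_t^\theta-H_t^{\theta'}|\le(n+2)\,e^b\,(1+e^{-\sqrt b})^n\,\delta'\le e^{Cb^2}\delta .
\]
Since $g$ is $e^{2b^2}$-Lipschitz, the outputs obey a bound of the same form. A net of mesh $\delta=e^{-Cb^2}/N$ in the at most $m+2$ free entries gives $\Theta'$. On an arbitrary path the same argument applies with path-dependent constants, which proves continuity.
\end{proof}

\begin{theorem}\label{thm:consistency}
Under Assumption~\ref{ass:finite},
\begin{enumerate}
\item[(i)] $\min_{\theta\in\Theta_m}L(\theta)\to\Psi(V^*)=\min_\eta\Psi(\eta)$ as $m\to\infty$;
\item[(ii)] almost surely, $L(\hat\theta_N)\to\Psi(V^*)$ and $\|G^{\hat\theta_N}-V^*\|\to0$ as $N\to\infty$.
\end{enumerate}
If $(U,V)$ is independent of $O$ and the $V_{t_k}$ are integrable, then $V^*$ can be replaced by $\hat V$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} Approximation. Let $\eps>0$. Since $\|V^*\|\le\|V\|$, dominated convergence gives an integer $K$ such that $\eta_k^\pm=\1_{\{k\le K\}}\clip_K(V_k^{*\pm})$ satisfies $\|\eta-V^*\|<\eps$.

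Let the latent state consist of a clock and $K+2$ slots. The map $\tilde\rho$ sets the clock to $t_k$, moves the content of each slot to the next one, and writes $(1,x_k)$ into the first. It is affine, and $1$-Lipschitz in the state. Let $f$ be the constant unit vector in the direction of the clock. Denote by $R_k^\pm$ the states at $t_k$ and $t_k-$ when $\Gamma_{\gamma_2}$ is omitted.

The sign of $(k,\pm)$ can be read from $R_k^\pm$, because it is $+$ exactly when the clock equals the time in the first slot. If the last slot is nonzero, then $k>K$. Otherwise $R_k^\pm$ determines $k$ and all generators of $\A_k^\pm$. By the Doob--Dynkin lemma there is therefore a single Borel function $\varphi$ with values in $[-K,K]^{d_V}$ such that $\eta_k^\pm=\varphi(R_k^\pm)$ for all $k\le n$.

The measure $\mu=\E[\frac1n\sum_{k\le n}\sum_\pm\delta_{R_k^\pm}]$ is finite. Approximate $\varphi$ in $L^2(\mu)$ by a continuous function with values in the same cube. Approximate that function by a ReLU network, uniformly on a compact set of almost full measure \citep{leshno}, and compose with $\clip_K$. This gives a bounded network $g$ with $\|g-\varphi\|_{L^2(\mu)}<\eps$.

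On each path, $\Gamma_{\gamma_2}$ is inactive once $\gamma_2$ is large. By bounded convergence, $\|G^\theta-V^*\|<3\eps$ for some finite $\gamma_2$. This $\theta$ lies in $\Theta_m$ for all large $m$, so (i) follows from \eqref{eq:pyth}.

\textbf{Step 2:} Training. The uniform law of large numbers holds for functions that are continuous in a parameter from a compact set and have an integrable envelope \citep[Theorem 2]{jennrich}. On $\Theta_m$, the function $2\langle V\rangle+4b_m^2$ is such an envelope. Hence, almost surely, $L(\theta_{m,N})\to\min_{\Theta_m}L$ for every fixed $m$.

\textbf{Step 3:} Validation. Let $\bar V_k^\pm=V_{t_k}\1\{|M_k^V\odot V_{t_k}|\le N^{1/8}\}$. For a predictor $G$ bounded by $b_N$ we have
\[
\langle V-G\rangle=\langle V\rangle+\big(\langle G\rangle-2\langle\bar V,G\rangle\big)-2\langle V-\bar V,G\rangle,
\qquad
|\langle V-\bar V,G\rangle|\le b_NN^{-1/8}\langle V\rangle .
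\]
The term in parentheses is bounded by $N^{1/4}$ for large $N$. Condition on the training data and apply Hoeffding's inequality to each of the $N$ candidates. With probability at least $1-2N\exp(-N^{1/4}/2)$, all validation averages of this term are within $N^{-1/8}$ of their means. The Borel--Cantelli lemma and the strong law for $\langle V\rangle$ give
\[
\max_{m\le N}|\hat L'_N(\theta_{m,N})-L(\theta_{m,N})|\to0\quad\text{almost surely.}
\]
With Step 2, $\limsup_NL(\hat\theta_N)\le\min_{\Theta_m}L$ for every $m$. Now (ii) follows from (i) and \eqref{eq:pyth}. The last statement follows from Lemma~\ref{lem:pyth}.
\end{proof}

\begin{rem}
The model built in Step 1 also belongs to all sufficiently large ReLU weight classes of \citet{heiss}. Part (i) therefore holds for those classes too.
\end{rem}

\subsection{Rate of Convergence}

Let $\mathcal P_N(\alpha,B)$ be the set of laws that satisfy Assumptions~\ref{ass:model} and~\ref{ass:reg} and $\E[n]\le N^B$. For a fixed law with $\E[n]<\infty$, the last condition holds for all large $N$.

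\begin{theorem}\label{thm:rate}
For all $\alpha,\eps>0$ and $B\ge2$ there is $C=C(\alpha,\eps,B,d_U,d_V,q)$ such that the estimator \eqref{eq:estimator} satisfies, for all $N\ge1$,
\[
\sup_{\mathcal P_N(\alpha,B)}\E\,\|G^{\hat\theta_N}-\hat V\|^2
=\sup_{\mathcal P_N(\alpha,B)}\big(\E L(\hat\theta_N)-\Psi(\hat V)\big)
\le C\,N^{-\frac{2\alpha}{2\alpha+1}+\eps}.
\]
\end{theorem}

We prepare the proof with some notation, an approximation result and an estimation bound. We may assume $\eps<2\alpha/(2\alpha+1)$. For the rest of this subsection, fix a law in $\mathcal P_N(\alpha,B)$ and put
\[
\ell=\log N,\qquad m=\big\lceil N^{\frac1{2\alpha+1}+\eps}\big\rceil\le N .
\]
Constants $C$ may change from line to line. They, and the meaning of ``large $N$'', depend only on the parameters listed in the theorem. Every fixed power of $\ell$ is smaller than $\sqrt{b_m}$ for large $N$.

By Lemma~\ref{lem:pyth} and Jensen's inequality,
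\begin{equation}\label{eq:subg}
\E\big[\exp(|\hat V_k^\pm|^2/B^2)\mid O\big]\le2 .
\end{equation}
Markov's inequality and a union bound over $(k,\pm)$ therefore show that the event
\[
\G=\Big\{n\le N^{B+2},\ \sup_t|U_t|\le N,\ \sup_t|V_t|\le\ell,\ \max_{k\le n,\pm}|\hat V_k^\pm|\le\ell\Big\}
\]
satisfies $\P(\G^c)\le CN^{-2}$.

\begin{prop}\label{prop:approx}
For large $N$ there is $\theta\in\Theta_m$ with $\|G^\theta-\hat V\|^2\le CN^{-\frac{2\alpha}{2\alpha+1}+\eps}$.
\end{prop}

\begin{proof}
Put $\beta=(1-\eps)\alpha$ and $R=2^\beta$, and define the integer $J$ by $2^J\le N^{1/(2\alpha+1)}<2^{J+1}$.

\textbf{Step 1:} The Bayes formula. Using independent randomness, draw one of the $2n$ indices $(k,\pm)$ uniformly, and regard it as part of $O$. Put $t=t_k$. Let $\kappa=k$ for the sign $+$ and $\kappa=k-1$ for the sign $-$. In this proof, predictors inside $|\cdot|$ are evaluated at this index, so that $\|\eta\|^2\le2\E|\eta|^2$. Let $\Pi=\Pi_\kappa$ and $\mathcal D=\sigma(O,x_0,\dots,x_\kappa)$.

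Write $\bar y(s,s')$ for the mean of a function $y$ over $[s,s']$, with $\bar y(s,s)=y(s)$ for continuous $y$. For $y,y'\in L^2$ define
\begin{equation}\label{eq:stats}
\begin{split}
S(y)&=\int_0^1\Pi y\cdot dU=\sum\bar y_c(s,s')\,(U_{s',c}-U_{s,c}),\\
\Sigma(y,y')&=\int_0^1\Pi y\cdot\Pi y'\,ds=\sum\bar y_c(s,s')\,\bar y'_c(s,s')\,(s'-s).
\end{split}
\end{equation}
The sums run over the triples $(c,s,s')$ in the definition of $\Pi$. Extend $S$ linearly and $\Sigma$ bilinearly to complex arguments, and put
\[
\Lambda(y)=\exp\big(S(y)-\tfrac12\Sigma(y,y)\big).
\]
All three quantities depend on their arguments only through the projections under $\Pi$.

Given $O$ and the signal, the increments of $U$ in \eqref{eq:stats} are independent Gaussian variables. Their density with respect to their law for $Y=0$ is $\Lambda(Y)$. Let $\E'$ denote integration over the law of the signal, with $O$ and the observations held fixed, and put
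\[
Q=\E'[\Lambda(Y)],\qquad P=\E'[V_t\Lambda(Y)].
\]
Let $X$ be a function of the signal, $O$ and $x_0,\dots,x_\kappa$ for which $X/\Lambda(Y)$ is integrable. Bayes' formula gives
\begin{equation}\label{eq:bayes}
\E[X/\Lambda(Y)\mid\mathcal D]=\E'[X]/Q .
\end{equation}
In particular, $\hat V=P/Q$ and $\E[1/Q]=\E[1/\Lambda(Y)]=1$.

In Steps 2 and 3 we append a constant coordinate $1$ to $V$ and to every $V^j$, so that $P$ and $Q$ are treated together.

\textbf{Step 2:} Expansion by time resolution. For an integer $j_0$ to be chosen, put
\[
y_0=Y^{j_0},\qquad y_j=Y^{j_0+j}-Y^{j_0+j-1}\quad(j\ge1),
\]
and define $v_j$ from the $V^j$ in the same way. Let $D=2\sum_{j\ge1}R^j\|\Pi y_j\|_{L^2}$. Since $\beta<\alpha$, Assumption~\ref{ass:reg} gives $\|D\|_{\psi_2}\le C2^{-\alpha j_0}$ with $C$ independent of $j_0$. Fix $\vartheta=1-\eps/2$, and choose $j_0$, independently of $N$ and of the law, so large that
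\[
\E\exp\big(2D^2/(1-\vartheta)\big)\le2 .
\]
We have $\E|v_j(t)|^2\le C2^{-2\alpha j}$ and $\E|v_j(t)|^4\le C$. The H\"older and Cauchy--Schwarz inequalities yield
\[
\E\big[|v_j(t)|^2e^{D^2}\big]
\le\big(\E|v_j(t)|^2\big)^{\vartheta}\,\E\big[|v_j(t)|^2e^{D^2/(1-\vartheta)}\big]^{1-\vartheta}
\le C2^{-2\alpha\vartheta j}.
\]
As $\alpha\vartheta>\beta$, Minkowski's inequality gives
\begin{equation}\label{eq:moment}
\E\Big[\Big(\sum_{j\ge0}R^j|v_j(t)|\Big)^2e^{D^2}\Big]\le C .
\end{equation}

For complex $\zeta$ define
\[
\Phi(\zeta)=\Big(\sum_{j\ge0}\zeta^jv_j(t)\Big)\,\Lambda\Big(\sum_{j\ge0}\zeta^j\Pi y_j\Big)=\sum_{w\ge0}\Phi_w\zeta^w .
\]
Almost surely, $\Phi$ is continuous for $|\zeta|\le R$ and holomorphic for $|\zeta|<R$, and $\Phi(1)=V_t\Lambda(Y)$. For $|\zeta|\le R$, the function $h=\sum_{j\ge1}(\zeta^j-1)\Pi y_j$ has norm at most $D$. Inserting $dU=Y\,ds+dW$ gives
\[
\frac{\Lambda(\Pi Y+h)}{\Lambda(Y)}=\exp\Big(\int_0^1h\cdot dW-\frac12\int_0^1h\cdot h\,ds\Big).
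\]
Given $O$ and the signal, the squared modulus of the right side has mean
\[
\exp\big(2\|\operatorname{Re}h\|_{L^2}^2-\|\operatorname{Re}h\|_{L^2}^2+\|\operatorname{Im}h\|_{L^2}^2\big)=e^{\|h\|_{L^2}^2}\le e^{D^2}.
\]
This bound does not involve the number of observations. With \eqref{eq:moment}, it shows that $\E|\Phi(\zeta)/\Lambda(Y)|^2\le C$ for $|\zeta|=R$.

Let $\Phi^J=\sum_{w\le J}\Phi_w$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
|\Phi(1)-\Phi^J|^2\le\frac{R^{-2J}}{R^2-1}\sum_{w\ge0}R^{2w}|\Phi_w|^2
=\frac{R^{-2J}}{R^2-1}\int_0^1|\Phi(Re^{2\pi is})|^2\,ds .
\]
Hence
\begin{equation}\label{eq:tail}
\E\big|(V_t\Lambda(Y)-\Phi^J)/\Lambda(Y)\big|^2\le C2^{-2\beta J}.
\end{equation}

\textbf{Step 3:} A polynomial with few terms. The space $\mathcal S_j$ has the basis $\mathcal B_j$ consisting of $1$ and the functions $s\mapsto(s-a)_+^i$, where $1\le i\le r$ and $a\in2^{-j}\mathbb Z\cap[0,1)$. These bases are nested, and their elements are bounded by $1$ on $[0,1]$. The coefficients of $y\in\mathcal S_j$ are given by $y(0)$, its derivatives at $0$ and the jumps of its derivatives. By scaling on each dyadic interval, they are at most $C2^{j(r+1)}\|y\|_{L^2}$.

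Give a basis function $e$ the grade $[e]=\min\{j\ge0:e\in\mathcal B_{j_0+j}\}$. We use the variables
\begin{equation}\label{eq:variables}
e(t)\ \text{ and }\ S(e\mathbf e_c)\quad\text{of grade }[e],
\qquad
\Sigma(e\mathbf e_c,e'\mathbf e_c)\quad\text{of grade }[e]+[e'],
\end{equation}
and keep those of grade at most $J$. At most $C(w+1)2^w$ variables have grade $w$. The grade of a monomial is the sum of the grades of its factors.

Let $A_w=S(y_w)-\frac12\sum_{i+j=w}\Sigma(y_i,y_j)$. Both $A_w$ and $v_w(t)$ are linear in the variables of grade at most $w$, with coefficients that depend only on the signal. Expanding $\Phi(\zeta)=e^{A_0}(\sum_j\zeta^jv_j(t))\exp(\sum_{w\ge1}\zeta^wA_w)$ gives
\begin{equation}\label{eq:expansion}
e^{-A_0}\Phi^J=\sum_{p=0}^J\frac1{p!}\sum_{\substack{j\ge0,\ w_1,\dots,w_p\ge1\\ j+w_1+\dots+w_p\le J}}v_j(t)A_{w_1}\cdots A_{w_p}.
\end{equation}
This is a polynomial of degree at most $J+1$ whose monomials have grade at most $J$.

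It remains to replace $e^{A_0}$. Let $\mathcal E$ be the event that $\|Y^j\|_{L^2}$ and $\sup_s|V_s^j|$ are at most $C_1\sqrt\ell$ for all $j\le j_0+J$. It depends only on the signal. Let $\G_0\in\mathcal D$ be the event that all retained variables \eqref{eq:variables} are at most $C_1\sqrt\ell$ in absolute value. The variables $e(t)$ and $\Sigma(e\mathbf e_c,e'\mathbf e_c)$ are bounded by $1$. Moreover, $\|S(e\mathbf e_c)\|_{\psi_2}\le C$, since $S(y)=\int\Pi y\cdot Y\,ds+\int\Pi y\cdot dW$. For a large constant $C_1$, a union bound gives
\[
\P(\mathcal E^c)+\P(\G_0^c)\le CN^{-2}.
\]
On $\mathcal E\cap\G_0$ we have $|A_0|\le C_2\ell$, because $\mathcal S_{j_0}$ has fixed dimension. For a large constant $C_3$, the Taylor polynomial $T$ of the exponential function of degree $\lceil C_3\ell\rceil$ satisfies $|T(x)e^{-x}-1|\le1/N$ for $|x|\le C_2\ell$. Define
\[
\tilde\Phi=\1_{\mathcal E}\,T(A_0)e^{-A_0}\Phi^J,\qquad(\tilde P,\tilde Q)=\E'[\tilde\Phi].
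\]
We decompose
\[
\Phi(1)-\tilde\Phi=\1_{\mathcal E^c}\Phi(1)+\1_{\mathcal E}(\Phi(1)-\Phi^J)+\1_{\mathcal E}\big(1-T(A_0)e^{-A_0}\big)\Phi^J .
\]
Multiply by $\1_{\G_0}/\Lambda(Y)$. By \eqref{eq:tail} and $\E|V_t|^4\le C$, the three terms then have second moments at most $C/N$, $C2^{-2\beta J}$ and $C/N^2$. Since $1/N\le2^{-2\beta J}$, equation \eqref{eq:bayes} and Jensen's inequality give
\begin{equation}\label{eq:PQ}
\E\Big[\1_{\G_0}\frac{|P-\tilde P|^2+|Q-\tilde Q|^2}{Q^2}\Big]\le C2^{-2\beta J}.
\end{equation}

On $\mathcal E$, the absolute coefficients of each of the linear forms $A_w$ and $v_w(t)$, $w\le J$, sum to at most $N^C$. The operator $\E'$ only averages the coefficients of $\tilde\Phi$. So $\tilde P$ and $\tilde Q$ are deterministic polynomials in the variables \eqref{eq:variables}, of degree at most $C\ell$ and grade at most $J$, with coefficients bounded by $e^{C\ell^2}$.

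We count their monomials with a generating function. For $x=2^{-1-\eps}$, the number of monomials of grade at most $J$ in the variables of positive grade is at most
\[
x^{-J}\prod_{w\ge1}(1-x^w)^{-C(w+1)2^w}\le C2^{(1+\eps)J}.
\]
The product converges because $2x<1$. There are at most $C$ variables of grade zero, and they form at most $\ell^C$ monomials of degree at most $C\ell$. In total there are at most $\ell^C2^{(1+\eps)J}$ monomials.

\textbf{Step 4:} The quotient. Put $\tilde Q^+=\max(\tilde Q,N^{-2})$ and $F=\clip_\ell(\tilde P/\tilde Q^+)$. Let $\G_1=\G\cap\G_0\cap\{Q\ge N^{-2}\}$. Since $\E[1/Q]=1$, we have $\P(\G_1^c)\le CN^{-2}$. On $\G_1$,
\[
|F-\hat V|\le C\ell\,\big(|P-\tilde P|+|Q-\tilde Q|\big)/Q .
\]
Indeed, if $|Q-\tilde Q|\ge Q/2$, this follows from $|F-\hat V|\le C\ell$. Otherwise $\tilde Q^+\ge Q/2$ and $|Q-\tilde Q^+|\le|Q-\tilde Q|$, and it follows from
\[
|F-\hat V|\le\big|\tilde P-P+\hat V(Q-\tilde Q^+)\big|/\tilde Q^+ .
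\]
With \eqref{eq:PQ} we obtain
\begin{equation}\label{eq:F}
\E\big[\1_{\G_1}|F-\hat V|^2\big]\le C\ell^22^{-2\beta J}.
\end{equation}

\textbf{Step 5:} Realization by an IO NJODE. Let $\xi$ be the vector of the retained $S$- and $\Sigma$-variables. Its dimension is at most $C\ell2^J$. The quotient $\tilde P/\tilde Q^+$ is computed from $(t,\xi)$ by a circuit in the sense of Appendix~\ref{app}, of size $\ell^C2^{(1+\eps)J}$ and depth $C\ell$. On $\G_0$ all its values are bounded by $e^{C\ell^2}$. Apply Lemma~\ref{lem:circuit} and compose with $\clip_\ell$. This gives a network $g$ of size $\ell^C2^{(1+\eps)J}$ and depth $\ell^C$, with weights and Lipschitz constant at most $\exp(\ell^{C_4})$, such that
\[
|g(t,\xi)-F|\le1/N\quad\text{on }\G_0 .
\]

Next we compute $\xi$ online. Let $s_c$ and $s_c^+$ be the last time at which coordinate $c$ was recorded, before and after the $i$-th observation. Let $\Delta=u_i-u_{i-1}$. By \eqref{eq:stats}, this observation increases the entries of $\xi$ by
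\begin{equation}\label{eq:increments}
\bar e(s_c,s_c^+)\,\Delta_c\qquad\text{and}\qquad\bar e(s_c,s_c^+)\,\bar e'(s_c,s_c^+)\,(s_c^+-s_c).
\end{equation}
Both vanish if coordinate $c$ is masked.

The basis functions are $C$-Lipschitz on $[0,2]$. For $0<\delta\le1$, replacing $s_c^+$ by $\max(s_c^+,s_c+\delta)$ therefore changes $\bar e(s_c,s_c^+)$ by at most $C\delta$. After this replacement, $\bar e$ is a difference quotient of a truncated power, with denominator at least $\delta$. It is thus given by a circuit of bounded size. Take $\delta=\exp(-\ell^{C})$ with $C$ large. Lemma~\ref{lem:circuit} gives a network $\phi(s,s^+,\Delta)$ that computes the vector \eqref{eq:increments} with error at most
\[
N^{-B-4}\exp(-\ell^{C_4})
\]
whenever $0\le s_c\le s_c^+\le1$ for all $c$ and $|\Delta|\le2N$. It has size $\ell^C2^J$ and depth $\ell^C$, and its weights and Lipschitz constant are at most $\exp(\ell^C)$.

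Put $\lambda=e^{2\sqrt{b_m}}$ and split the latent state as $H=(H^0,H^1,H^2,H^3)$. The four blocks hold the clock, the previous $x_i$, the last recording times and $\xi$. Given $H$ and $z_i$, set
\[
(t',u',\nu')=H^1/\lambda^2,\qquad s=H^2/\lambda,\qquad s_c^+=\max(s_c,\ t_i-1+\nu_{i,c}-\nu'_c),
\]
and define the ReLU network
\[
\tilde\rho(H,z_i)=\big(t_i,\ \lambda^2x_i,\ \lambda s^+,\ H^3+\phi(s,s^+,u_i-u')\big).
\]
Let $f=(1,0,0,0)$, $\gamma_1=1$ and $\gamma_2=e^{b_m}$, and let the readout be $g(H^0,H^3)$.

The scaling by $\lambda$ enforces the Lipschitz constraint. If $H$ changes by $a=(a^0,\dots,a^3)$, then the first two blocks of $\tilde\rho$ do not change. The third changes by at most $|a^2|+|a|/\lambda$, and the fourth by at most $|a^3|+\exp(\ell^C)|a|/\lambda$. For large $N$, the Lipschitz constant in $H$ is therefore at most
\[
1+\exp(\ell^C)/\lambda\le1+e^{-\sqrt{b_m}}.
\]
The total size is at most $\ell^C2^{(1+\eps)J}\le m$ and the depths are at most $\ell^C\le b_m$. The weights are at most $\lambda^2\exp(\ell^C)\le e^{b_m}$, and $|g|\le C\ell\le b_m$. Hence $\theta\in\Theta_m$.

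We now follow the state on $\G$ by induction over the observations, starting from $x_0=0$. It has norm at most $\lambda^2N^C\le\gamma_2$, so $\Gamma_{\gamma_2}$ is inactive. For $i\ge1$ we have $\nu_i-\nu'=M_i^U$, so $s^+$ is computed exactly. The errors of $\phi$ add up over at most $N^{B+2}+1$ updates. At the index $(k,\pm)$ we thus have $H^0=t$ and $|H^3-\xi|\le N^{-1}\exp(-\ell^{C_4})$. It follows that $|G^\theta-F|\le2/N$ on $\G_1$.

On $\G_1^c$ we use the Cauchy--Schwarz inequality and $\E|G^\theta-\hat V|^4\le C\ell^4$. With \eqref{eq:F},
\[
\|G^\theta-\hat V\|^2\le C\ell^2\big(2^{-2\beta J}+N^{-1}\big)\le CN^{-\frac{2\alpha}{2\alpha+1}+\eps}.\qedhere
\]
\end{proof}

The estimation bound is the usual one for least squares, with a whole path as one sample.

\begin{lemma}\label{lem:erm}
Let $\mathcal F$ be a set of predictors bounded by $b\ge\max(\ell,1)$. Let $\mathcal F'\subset\mathcal F$ be finite, and suppose that each $\eta\in\mathcal F$ is within $1/N$ of some $\eta'\in\mathcal F'$, at all indices and on all of $\G$. If $\hat\eta$ is a measurable minimizer over $\mathcal F$ of the empirical loss of $N$ paths, then
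\[
\E\|\hat\eta-\hat V\|^2\le2\inf_{\eta\in\mathcal F}\|\eta-\hat V\|^2+Cb^2\,\frac{1+\log|\mathcal F'|}{N}.
\]
\end{lemma}

\begin{proof}
Let $X_\eta=\langle V-\eta\rangle-\langle V-\hat V\rangle$. By Lemma~\ref{lem:pyth}, its mean is $\mathcal R_\eta:=\|\eta-\hat V\|^2$. We have
\[
|X_\eta|\le\bar X:=2\big(b+\sup_t|V_t|\big)^2+\langle V-\hat V\rangle .
\]
By \eqref{eq:subg} and Jensen's inequality, $\E\bar X^2\le Cb^4$. Hence $\delta:=\E[\bar X\1_{\G^c}]\le Cb^2/N$.

On $\G$ we have $|X_\eta|\le8b^2$ and $|X_\eta-X_{\eta'}|\le8b/N$. The Cauchy--Schwarz inequality also gives $X_\eta^2\le32b^2\langle\eta-\hat V\rangle$ there. Put $a=1/(64b^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E\exp(-aX_\eta\1_\G)\le\exp\big(-a(\mathcal R_\eta-\delta)+32a^2b^2\mathcal R_\eta\big)=\exp(-a\mathcal R_\eta/2+a\delta).
\]
Write $\E_N$ for the empirical mean. By independence of the paths,
\[
\E\exp\Big(\frac{aN}2\big(\mathcal R_\eta-2\E_N[X_\eta\1_\G]-2\delta\big)\Big)\le1 .
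\]
Summing over $\mathcal F'$ and applying Jensen's inequality gives
\[
\E\max_{\eta\in\mathcal F'}\big(\mathcal R_\eta-2\E_N[X_\eta\1_\G]\big)\le2\delta+128b^2\log|\mathcal F'|/N .
\]
For all $\eta\in\mathcal F$ we have $|\mathcal R_\eta-\mathcal R_{\eta'}|\le8b/N+2\delta$ and $|X_\eta-X_{\eta'}\1_\G|\le8b/N+\bar X\1_{\G^c}$. Therefore
\[
\E[\mathcal R_{\hat\eta}-2\E_NX_{\hat\eta}]\le Cb^2(1+\log|\mathcal F'|)/N .
\]
Finally, $\E[\E_NX_{\hat\eta}]\le\mathcal R_\eta$ for every $\eta\in\mathcal F$, by minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The equality follows from Lemma~\ref{lem:pyth}. The risk is always at most $Cb_N^2$, so we may assume that $N$ is large. On $\G$ we then have $n\le e^{\sqrt{b_m}}$ and $|z_k|\le N^C\le e^{b_m}$. Apply Lemma~\ref{lem:erm} to the class $\Theta_m$, with $b=b_N$ and the net of Lemma~\ref{lem:net}. Together with Proposition~\ref{prop:approx}, this gives
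\[
\E\|G^{\theta_{m,N}}-\hat V\|^2\le CN^{-\frac{2\alpha}{2\alpha+1}+\eps}+Cb_N^4\,m/N\le CN^{-\frac{2\alpha}{2\alpha+1}+2\eps}.
\]
Now condition on the training data and apply Lemma~\ref{lem:erm} to the validation data, with $\mathcal F=\mathcal F'$ the set of the $N$ candidates. We obtain
\[
\E\|G^{\hat\theta_N}-\hat V\|^2\le2\,\E\|G^{\theta_{m,N}}-\hat V\|^2+Cb_N^2\,\ell/N .
\]
Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\subsection{Optimality of the Rate}

The exponent cannot be improved, either for a single observation per path or for an output that is constant in time. The proof uses the hypercube method \citep[Chapter 2]{tsybakov}. Case (a) is the classical regression bound of \citet{stone}.

\begin{theorem}\label{thm:lower}
For all $\alpha>0$ and $B\ge2$ there is $c>0$ such that, for all $N\ge2$ and every predictor $\hat\eta$ computed from $2N$ independent paths,
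\[
\sup_{\mathcal P_N(\alpha,B)}\E\|\hat\eta-\hat V\|^2\ge c\,N^{-\frac{2\alpha}{2\alpha+1}}.
\]
This remains true if the supremum is restricted to laws with (a) $n=1$, or (b) a regular observation grid and a binary output that is constant in time.
\end{theorem}

\begin{proof}
We record all coordinates and let only the first coordinates of $Y$ and $V$ be nonzero. Let $K=\lceil N^{1/(2\alpha+1)}\rceil$, and let $\psi\ge0$ be smooth with support in $(0,1)$ and integral $1$. For a small constant $a\in(0,1]$ and $\omega\in\{-1,1\}^K$, put
\[
g_\omega(t)=aK^{-\alpha}\sum_{i=1}^K\omega_i\,\psi(2Kt-i+1),\qquad\mu=aK^{-\alpha}(2K)^{-1/2}.
\]
Then $|g_\omega|\le CaK^{-\alpha}$ and $|g_\omega^{(r)}|\le CaK^{r-\alpha}$. Approximate $g_\omega$ by $0$ if $2^j\le K$, and by its piecewise Lagrange interpolant in $\mathcal S_j$ otherwise. The uniform error is at most $Ca2^{-\alpha j}$. For small $a$, the laws below therefore belong to $\mathcal P_N(\alpha,B)$.

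Draw $\omega$ uniformly. We use the following fact. If a uniform sign $\omega_i$ is observed through one $\mathcal N(s\omega_i,1)$ variable with $0\le s\le1$, then every test errs with probability at least $1/7$. Every estimator of $\omega_i$ thus has mean squared error at least $1/7$.

(a) Let $t_1$ be uniform, $Y=0$ and $V_t=g_\omega(t)+\xi$ with $\xi\sim\mathcal N(0,1)$. Then $\hat V_1^+=g_\omega(t_1)$, and the law of the inputs does not depend on $\omega$. The normalized variables $\psi(2Kt_1-i+1)$ are orthonormal, and the coefficients of $\hat V_1^+$ along them are $\mu\|\psi\|_{L^2}\,\omega_i$. Given the training times, the likelihood factorizes over $i$. The $i$-th factor is that of one $\mathcal N(s_i\omega_i,1)$ variable, where
\[
\E s_i^2=2N\mu^2\|\psi\|_{L^2}^2\le a^2\|\psi\|_{L^2}^2\le1/2
\]
for small $a$. So $s_i\le1$ with probability at least $1/2$. By Bessel's inequality, the Bayes risk is at least $K\mu^2\|\psi\|_{L^2}^2/14$.

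(b) Let $n=2K$ and $t_k=k/(2K)$. Let $V\equiv\chi$ be a uniform sign, and let $Y=\chi g_\omega$. Given $\chi$, the normalized increments $X_i=\sqrt{2K}(U_{t_i,1}-U_{t_{i-1},1})$, $i\le K$, are independent with laws $\mathcal N(\chi\mu\omega_i,1)$. All other increments are pure noise. Thus $\hat V_k^+=\tanh(\mu\,\omega\cdot X)$ for $k>K$.

Let $\P_0$ be the law of the inputs for $Y=0$. Since $K\mu^2\le1$, the inputs have $\P_0$-density $e^{-K\mu^2/2}\cosh(\mu\,\omega\cdot X)\ge e^{-1/2}$. Under $\P_0$ the $X_i$ are orthonormal, and Gaussian integration by parts gives
\[
\E_0[X_i\hat V_k^+]=\varkappa\mu\omega_i,\qquad
\varkappa=\E\cosh^{-2}(\sqrt K\mu\,\xi)\ge\E\cosh^{-2}(\xi)>0 .
\]
The training data reveal $\chi$ on each path. They are therefore equivalent to independent $\mathcal N(\sqrt{2N}\mu\,\omega_i,1)$ variables, and $\sqrt{2N}\mu\le1$. Apply Bessel's inequality under $\P_0$ to $\hat\eta_k^+-\hat V_k^+$ for each $k>K$. The Bayes risk is at least $e^{-1/2}\varkappa^2K\mu^2/14$.

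In both cases the claim follows from $K\mu^2=a^2K^{-2\alpha}/2$.
\end{proof}

\section{Examples Satisfying the Assumptions}\label{sec:examples}

We verify Assumption~\ref{ass:reg} in the model of Assumption~\ref{ass:model}. In each example it holds with a constant that does not depend on the observation framework. The rates therefore apply to regular grids, Poisson times and clustered times, with arbitrary masks.

\begin{example}[Diffusions and fractional signals]
Let $\alpha\le1$. Suppose that $Z=(Y,V)$ is continuous, $\|Z_0\|_{\psi_2}\le a$ and $\|Z_t-Z_s\|_{\psi_2}\le a|t-s|^\alpha$. By chaining, $\sup_t|Z_t|$ is sub-Gaussian \citep[Theorem 8.1.6]{vershynin}. The linear interpolant $Z^j$ on the dyadic grid satisfies $\|Z_t-Z_t^j\|_{\psi_2}\le a2^{-\alpha j}$ for each $t$. Jensen's inequality in $t$ gives the condition on $Y$, and independence from $O$ gives the condition on $V$.

With $\alpha=1/2$, this covers Lipschitz functions of a diffusion in any dimension with a drift of linear growth, a bounded diffusion coefficient and a sub-Gaussian initial value. The rate is $N^{-1/2+\eps}$. For Lipschitz functions of a fractional Brownian motion, $\alpha$ is the Hurst index.
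\end{example}

\begin{example}[Online classification]
Let $Y$ be a function of a Markov chain with finitely many states, and let $V$ be the vector of its state indicators. Then $\hat V$ is the vector of conditional class probabilities. The linear interpolants differ from $(Y,V)$ only on dyadic intervals that contain a jump. So $\|Y-Y^j\|_{L^2}^2$ is at most $C2^{-j}$ times the number of jumps, which has exponential moments. Also, $\E|V_t-V_t^j|^2\le C2^{-j}$ for each $t$. Hence $\alpha=1/2$, and the rate is $N^{-1/2+\eps}$.
\end{example}

\begin{example}[Parameter filtering]
Suppose that the $C^r([0,1])$-norm of $(Y,V)$ is sub-Gaussian. Piecewise Lagrange interpolation gives Assumption~\ref{ass:reg} with $\alpha=r$. If this holds for every $r$, the rate is $N^{-1+\eps}$. An instance is the Brownian motion with a Gaussian random drift of \citet[Example 5.1]{heiss}, once the input is shifted to start at zero and divided by its volatility.
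\end{example}

\section{Conclusion}

With its size chosen by validation, the IO NJODE is strongly consistent whenever its objective function is finite. For signals observed in independent Brownian noise, it adapts to their time regularity and attains the minimax exponent, for sparse and dense observations alike. We have not determined whether a subpolynomial factor between the upper and the lower bound is necessary. Rates for signals that depend on the observation noise, and guarantees for gradient-based training, also remain open.

\appendix
\section{Arithmetic with ReLU Networks}\label{app}

We use the approximate multiplication of \citet{yarotsky}, in the form of \citet[Lemma A.2]{schmidthieber}. For every integer $p\ge1$ there is a ReLU network of width $6$ and depth $O(p)$, with weights in $[-1,1]$, that approximates $(x,y)\mapsto xy$ on $[0,1]^2$ within $2^{-p}$.

A \emph{circuit} is a finite directed acyclic graph in which each non-input node computes an affine function of its predecessors, a positive part, a product of two numbers, or a reciprocal. Its size is the number of nodes and edges, and its depth is the length of its longest directed path. The size of a network is the number of its neurons and nonzero weights.

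\begin{lemma}\label{lem:circuit}
For every $c\ge1$ there is $c'$ such that the following holds for all $\ell\ge2$ and $A=\exp(\ell^c)$. Consider a circuit of size $K\le A$ and depth at most $\ell^c$, with coefficients bounded by $A$. Suppose that, on a set $\mathcal X$ of inputs, all node values lie in $[-A,A]$ and all arguments of reciprocals are at least $1/A$. Then some ReLU network approximates the circuit on $\mathcal X$ within $1/A$, has size at most $K\ell^{c'}$ and depth at most $\ell^{c'}$, and has weights and global Lipschitz constant at most $\exp(\ell^{c'})$.
\end{lemma}

\begin{proof}
Within distance $1/(2A)$ of its exact arguments, each node is $4A^2$-Lipschitz in the maximum norm. Suppose that some nodes are replaced by maps that are $\delta$-close to them on these neighborhoods, where $\delta=(5A^2)^{-\ell^c}/(2A^2)$. By induction, the error at depth $d$ is at most $(5A^2)^d\delta\le1/(2A^2)$. The Euclidean error of the output is then at most $1/(2A)$. Note that $\log(1/\delta)=O(\ell^{2c})$.

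We first apply this to the reciprocals. For $x\in[1/(2A),2A]$ and $s=1-x/(2A)$,
\[
\frac1{2A}\prod_{i=0}^{I-1}\big(1+s^{2^i}\big)=\frac{1-s^{2^I}}{x}.
\]
This differs from $1/x$ by at most $2A\exp(-2^I/(4A^2))$, which is at most $\delta$ for some $I=O(\ell^c)$. Repeated squaring computes the product with $O(I)$ nodes whose values are bounded by $4A^2$. We obtain a circuit of size $O(K\ell^c)$ without reciprocals, which satisfies the hypotheses for a larger $c$.

We apply the same argument to the products in the new circuit. After an affine rescaling, each is replaced by the multiplication network above, with $p$ bounded by a power of $\ell$. Only affine maps and positive parts remain. They can be arranged in layers by passing values on through $x=x_+-(-x)_+$, which multiplies the size by at most a constant times the depth. The Lipschitz constant is at most the product of the operator norms of the layers, which is bounded by $\exp(\ell^{c'})$ for a suitable $c'$.
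\end{proof}

\end{document}
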